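# Sharp limits on the error bars from identifying constraints for Bradley-Terry models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bradley-Terry model, the sum constraint minimizes the total variance of the estimated scores. We determine how well the error bars produced by an identifying constraint can describe pairwise differences, in the worst case over comparison designs. Call a pair faithful if the asymptotic variances of its two scores add up to at most a constant times the asymptotic variance of their difference. Under the sum constraint, the fraction of faithful pairs can be arbitrarily small. Some reference constraint always makes two thirds of the pairs faithful, with constant 3. No constraint, and no system of nonnegative quasi-variances, can guarantee a larger fraction for all numbers of objects, whatever the constant. In the limit of a large constant, we find the exact trade-off between this fraction and the total variance: two thirds is reached precisely when the total variance may be 25/12 times its minimum. In the same limit, we find the exact guarantee when $m$ constraints are reported, which is about $1-3/(8m)$.

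## 1. Introduction

The Bradley-Terry model (Bradley and Terry, 1952) describes comparisons among $n$ objects through scores $\beta_1^*,\dots,\beta_n^*$, with

$$\mathbb P(i\text{ beats }j)=\sigma(\beta_i^*-\beta_j^*),\qquad \sigma(t)=1/(1+e^{-t}).$$

Only differences of scores are identified, so a constraint is imposed before the scores are reported. The usual choices are the sum constraint $\sum_i\beta_i=0$ and a reference constraint $\beta_k=0$. The fit is then often displayed as one error bar per object, and readers compare two objects by comparing their bars.

Wu, Junker and Niezink (2022) proved that the sum constraint minimizes the sum of the asymptotic variances among linear constraints. They also showed in a survey example that a poorly chosen reference widens all the other bars and hides the order of the objects, while the sum constraint does not. Their recommendation of the sum constraint is recorded in the review of Fang et al. (2026). It leaves open how far any constraint can prevent this spreading of uncertainty, and at what cost in total variance.

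Several lines of work bear on this question. Ameli et al. (2025) stress that intervals for individual scores are not uniquely defined, and Schenker and Gentleman (2001) analyze the practice of judging differences by overlap. Errors in score differences are governed by effective resistance (Hendrickx et al., 2020; Han et al., 2026). The closest statistical work concerns quasi-variances (Easton et al., 1991; Firth and de Menezes, 2004), which are numbers $q_i$ chosen so that $q_i+q_j$ approximates the variance of each difference. Firth and de Menezes give conditions for exactness, error bounds for a given covariance matrix, and numerical evidence of accuracy. The closest mathematical work concerns approximating a metric by a star (Eppstein and Wortman, 2009), or by paths through a few landmarks when some pairs may be ignored (Kleinberg et al., 2009; Chan et al., 2006; Das Sarma et al., 2011). In particular, it is known that $m$ landmarks approximate all but a fraction $O(1/m)$ of the distances within a constant factor. To our knowledge, neither the exact fractions nor their dependence on the total variance has been determined.

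In this paper, we determine both. Section 2 defines a faithful pair as one whose error bars describe its difference up to a factor $K$ in variance. In Section 3, we show that a reference constraint can always make two thirds of the pairs faithful with $K=3$. For no $K$ can any constraint, or nonnegative quasi-variances, guarantee a larger fraction for all $n$. Section 4 contains the main result. If the total variance may be $B$ times its minimum, then the best fraction that can be guaranteed over all designs tends, as $K\to\infty$, to

$$
F(B)=\begin{cases}
2(B-1)/B^2, & 1\le B\le 2,\\[2pt]
\dfrac12+u-\dfrac56u^2,\quad u=\sqrt{1-2/B}, & 2\le B\le 25/12,\\[4pt]
2/3, & B\ge 25/12.
\end{cases}\tag{1}
$$

The sum constraint is the case $B=1$, where the guarantee is zero. Section 5 gives the corresponding exact guarantee for $m$ constraints. Finally, Section 6 presents a simple design in which the sum constraint inflates most comparisons, and a 7.2% increase in total variance repairs nearly all of them.

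## 2. Variances under a linear constraint

A *design* consists of $n\ge2$ objects, their true scores, and comparison frequencies $P_{ij}=P_{ji}\ge0$ with $\sum_{i<j}P_{ij}=1$. We assume that the pairs with $P_{ij}>0$ form a connected graph. The Fisher information per comparison is the graph Laplacian

$$\mathcal I=\sum_{i<j}P_{ij}\,\sigma(\beta_i^*-\beta_j^*)\sigma(\beta_j^*-\beta_i^*)(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$

As the number $V$ of comparisons grows, the maximum likelihood estimator (MLE) under the sum constraint is asymptotically normal with covariance $\mathcal I^\dagger/V$, where $\dagger$ denotes the pseudoinverse (Wu et al., 2022, Theorem 3.5). We omit the factor $1/V$.

By a *constraint* we mean a vector $\boldsymbol\alpha\in\mathbb R^n$ with $\mathbf 1^\top\boldsymbol\alpha=1$, standing for the condition $\boldsymbol\alpha^\top\boldsymbol\beta=0$. Its entries may be negative and may depend on the design. The sum constraint is $\mathbf 1/n$, and the reference constraints are the $\mathbf e_k$. By the delta method, a smooth constraint $g(\boldsymbol\beta)=0$ with $\mathbf 1^\top\nabla g(\boldsymbol\beta^*)\neq0$ has the same asymptotic variances as $\boldsymbol\alpha\propto\nabla g(\boldsymbol\beta^*)$, so it needs no separate treatment.

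Put $\mathbf x_i=(\mathcal I^\dagger)^{1/2}\mathbf e_i$ and $\mathbf c=(\mathcal I^\dagger)^{1/2}\boldsymbol\alpha$. The asymptotic variances of the $i$th score and of the difference between scores $i$ and $j$ are

$$v_i(\boldsymbol\alpha)=\|\mathbf x_i-\mathbf c\|^2,\qquad R_{ij}=\|\mathbf x_i-\mathbf x_j\|^2 .$$

In particular, $v_i(\mathbf e_k)=R_{ik}$. Since $\sum_i\mathbf x_i=0$, the total variance is

$$T(\boldsymbol\alpha)=\sum_i v_i(\boldsymbol\alpha)=T_*+n\|\mathbf c\|^2,\qquad T_*=T(\mathbf 1/n)=\frac1{2n}\sum_{i,j}R_{ij}.\tag{2}$$

This identity expresses the optimality of the sum constraint.

The quantity $R_{ij}$ is the effective resistance in the network with Laplacian $\mathcal I$, and $R$ is a metric (Klein and Randić, 1993). A reader who sees only the error bars uses $v_i+v_j$, or a comparable quantity such as $(\sqrt{v_i}+\sqrt{v_j})^2$, in its place. This cannot be much too small, because

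$$R_{ij}\le 2\big(v_i(\boldsymbol\alpha)+v_j(\boldsymbol\alpha)\big).\tag{3}$$

It can, however, be much too large.

**Definition 2.1.** Let $K\ge2$. A pair of distinct objects $\{i,j\}$ is *$K$-faithful* for numbers $q_1,\dots,q_n\ge0$ if

$$R_{ij}/K\le q_i+q_j\le KR_{ij}.$$

It is $K$-faithful under $\boldsymbol\alpha$ if this holds with $q_i=v_i(\boldsymbol\alpha)$, in which case the left inequality follows from (3). We write $\varphi_K(\boldsymbol\alpha)$ for the fraction of the $\binom n2$ pairs that are $K$-faithful under $\boldsymbol\alpha$.

For a $K$-faithful pair, the 2-standard-error intervals are disjoint whenever the true standard error of the difference is less than $1/(2\sqrt{2K})$ times the estimated difference.

Our counterexamples are *chain designs*. Given positions $y_1<\dots<y_n$, set all scores to zero and compare only neighbors, with $P_{i,i+1}\propto1/(y_{i+1}-y_i)$. Resistances add in series, so $R_{ij}=|y_i-y_j|$ up to a common factor. Such a factor affects neither faithfulness nor $T(\boldsymbol\alpha)/T_*$, and we ignore it. Proposition 6.1 shows that the unequal frequencies in these designs are not essential.

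## 3. The largest fraction of faithful pairs

We first place no limit on the total variance.

**Theorem 3.1.**

(a) In every design, some reference constraint makes at least $(n^2-1)/3$ pairs 3-faithful. This is more than two thirds of all pairs.

(b) For every $K\ge2$ and $n=2^d$ with $d\geq1$, there is a chain design in which no choice of $q_1,\dots,q_n\ge0$ makes more than $(n^2-1)/3$ pairs $K$-faithful. In particular, no constraint does.

Part (a) combines a counting argument with the triangle-inequality estimate that is standard for landmarks (see, e.g., Das Sarma et al., 2011). We will need it for subsets of the objects.

**Lemma 3.2.** Every set $A$ of $a\ge1$ objects contains an object $k$ such that at most $(a-1)(a-2)/6$ pairs in $A$ fail to be 3-faithful under $\mathbf e_k$.

*Proof.* Suppose that $R_{ik}+R_{jk}>3R_{ij}$. Then $k\notin\{i,j\}$. Also $R_{ij}<R_{ik}$, since otherwise the triangle inequality gives $R_{ik}+R_{jk}\le2R_{ik}+R_{ij}\le3R_{ij}$. Likewise $R_{ij}<R_{jk}$. So $\{i,j\}$ is the unique shortest side of its triple, and each triple in $A$ accounts for at most one failure. The average number of failures over $k\in A$ is therefore at most $\binom a3/a$. ∎

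For part (b), label $2^d$ objects by the binary strings of length $d$. The *level* of a pair is the first position at which its labels differ. We call the objects *$K$-separated* if the resistance of every pair exceeds $2K^2$ times the resistance of every pair at a later level. The following lemma is proved in Appendix A.

**Lemma 3.3.** For any $q_i\ge0$, at most $(4^d-1)/3$ pairs among $2^d$ $K$-separated objects are $K$-faithful.

*Proof of Theorem 3.1.* Part (a) follows from Lemma 3.2, because $\binom n2-(n-1)(n-2)/6=(n^2-1)/3$.

For part (b), take a rational $\lambda\in(0,1/(8K^2)]$ and place the object labelled $\xi$ at position $\sum_{l=1}^d\xi_l\lambda^l$. A pair at level $l$ has resistance between $\lambda^l/2$ and $3\lambda^l/2$. Since $1/(3\lambda)>2K^2$, the objects are $K$-separated, and Lemma 3.3 applies. ∎

We call this design, and any scaled copy of it, a *Cantor chain*. The two bounds in Theorem 3.1 agree exactly. In the worst case, therefore, nothing is gained by increasing $K$ beyond 3, by allowing general constraints, or by passing to nonnegative quasi-variances.

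## 4. Trade-off with the sum of the variances

We now restrict attention to constraints with $T(\boldsymbol\alpha)\le BT_*$, and call $B$ the *budget*. Recall the function $F$ from (1).

**Theorem 4.1.** Let $B\ge1$ and $0<\varepsilon<1$.

(a) There is a $K=O(\varepsilon^{-7/2})$, depending only on $\varepsilon$, such that every design has a constraint with $T(\boldsymbol\alpha)\le BT_*$ and $\varphi_K(\boldsymbol\alpha)\ge F(B)-\varepsilon$. It can be taken to be the sum constraint or a reference constraint.

(b) There is an $n$, depending only on $B$ and $\varepsilon$, with the following property. For every $K\ge2$, there is a chain design on $n$ objects in which every constraint with $T(\boldsymbol\alpha)\le BT_*$ has $\varphi_K(\boldsymbol\alpha)\le F(B)+\varepsilon$.

Consequently,

$$\lim_{K\to\infty}\ \inf_{\text{designs}}\ \max_{T(\boldsymbol\alpha)\le BT_*}\varphi_K(\boldsymbol\alpha)=F(B).$$

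The proof of part (a) groups the objects into tight blocks and places the reference in the largest block that the budget allows. The next lemma bounds the fraction of pairs that are lost, and is the source of the constant $25/12$. Its proof is in Appendix B.

**Lemma 4.2.** Let $D$ be a metric on finitely many points with positive weights $p_l$ summing to one. Put $\tau_l=\sum_rp_rD_{lr}$ and $\bar\tau=\sum_lp_l\tau_l$. For $1\le B\le25/12$, call point $l$ *affordable* if $\tau_l\le B\bar\tau/2$. Let $p_*$ be the largest weight of an affordable point, or $0$ if there is none. Then

$$\sum_lp_l^2-\tfrac23p_*^2\le1-F(B).$$

To form the blocks, we use a theorem of Abraham, Bartal and Neiman (2015, Theorem 1). An ultrametric is a metric satisfying $U_{ij}\le\max(U_{ik},U_{jk})$.

**Theorem 4.3 (Abraham, Bartal and Neiman).** There is an absolute constant $C_0$ with the following property. For every metric $R$ on a finite set, there is an ultrametric $U\ge R$ such that, for each $\varepsilon\in(0,1)$, all but a fraction $\varepsilon$ of the pairs satisfy $U_{ij}\le C_0\varepsilon^{-1/2}R_{ij}$.

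*Proof of Theorem 4.1(a).* We may assume that $B\le25/12$. It suffices to obtain $\varphi_K\ge F(B)-O(\varepsilon)$ and then rescale $\varepsilon$. Scale $R$ so that $T_*=n$, and put

$$\delta=\varepsilon^2,\qquad B'=\frac{B-\delta}{1+\delta}\ge B-4\delta .$$

If $B'<1$, then $F(B)\le4\delta$, and the sum constraint suffices. Suppose that $B'\ge1$.

Take $U$ from Theorem 4.3. The relation $U_{ij}\le\delta$ is an equivalence relation. Its classes, which we call blocks, have $R$-diameter at most $\delta$. Let $p_l$ be the fraction of objects in block $l$, let $z_l$ maximize $T(\mathbf e_k)$ over $k$ in that block, and put $D_{lr}=R_{z_lz_r}$. By the triangle inequality and (2),

$$T(\mathbf e_{z_l})/T_*\le\tau_l+\delta,\qquad \bar\tau\le2+2\delta .$$

Apply Lemma 4.2 with $B'$. If block $l$ is affordable, then every $k$ in it satisfies

$$T(\mathbf e_k)/T_*\le B'(1+\delta)+\delta=B .$$

If there is an affordable block, choose a largest one, and choose the reference within it by Lemma 3.2. Otherwise, use the sum constraint. In either case the resulting $\boldsymbol\alpha$ is within budget.

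The pairs inside block $l$ form a fraction at most $p_l^2$ of all pairs. Those inside the chosen block that are not 3-faithful form a fraction at most $p_*^2/3$. By Lemma 4.2, the pairs that lie within a block and are not 3-faithful thus form a fraction at most $1-F(B')$.

Pairs from different blocks have $U_{ij}>\delta$. Apart from a fraction $\varepsilon$ of all pairs, they therefore have $R_{ij}>\delta\sqrt\varepsilon/C_0$. The average of $v_i+v_j$ over all pairs is $2T(\boldsymbol\alpha)/n\le5$. By Markov's inequality, $v_i+v_j\le5/\varepsilon$ apart from another fraction $\varepsilon$. With $K=\max(3,5C_0\varepsilon^{-7/2})$, we obtain

$$\varphi_K(\boldsymbol\alpha)\ge F(B')-2\varepsilon .$$

Finally, (1) shows that $F$ is Hölder continuous with exponent $1/2$, so $F(B')\ge F(B)-O(\varepsilon)$. ∎

*Proof of Theorem 4.1(b).* For $B\ge25/12$, use Theorem 3.1(b) with $d$ large. For smaller $B$, we use chain designs made of groups of objects. Each group lies within an interval of length $\omega$ at an integer position, and $\omega$ is chosen last.

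Call a group *excluded* if, for its members $i$, the limit of $T(\mathbf e_i)/T_*$ as $\omega\to0$ exceeds $B$. In both designs below, $T_*$ has a positive limit. Hence there is a $\kappa>0$ such that, for all small $\omega$ and all members $i$ of excluded groups,

$$\sqrt{T(\mathbf e_i)/n}-\sqrt{BT_*/n}>\kappa .\tag{4}$$

Minkowski's inequality gives $\sqrt{T(\mathbf e_i)}\le\sqrt{T(\boldsymbol\alpha)}+\sqrt{n\,v_i(\boldsymbol\alpha)}$. So every constraint within budget has $v_i(\boldsymbol\alpha)>\kappa^2$. Once $\omega<2\kappa^2/K$, no pair inside an excluded group is $K$-faithful under any such constraint.

*The case $1\le B<2$.* Place groups of sizes $pn$ and $(1-p)n$ at $0$ and $1$, where $1/2\le p<1/B$. As $\omega\to0$, we have $T_*/n\to p(1-p)$. The ratio $T(\mathbf e_i)/T_*$ tends to $1/p$ on the first group and to $1/(1-p)$ on the second. Both groups are excluded, so

$$\varphi_K(\boldsymbol\alpha)\le\frac n{n-1}\,2p(1-p).$$

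This is at most $F(B)+\varepsilon$ if $p$ is close to $1/B$ and $n$ is large.

*The case $2\le B<25/12$.* Place groups of sizes $pn$, $wn$ and $pn$ at $-1$, $0$ and $1$, where $p=(1-w)/2$ and $w>u$. Let the middle group be a Cantor chain on $wn=2^d$ objects. As $\omega\to0$, we have $T_*/n\to(1-w^2)/2$, while $T(\mathbf e_i)/n\to1$ on both outer groups. Since $2/(1-w^2)>2/(1-u^2)=B$, the outer groups are excluded. By Lemma 3.3, the middle group contains at most $(wn)^2/3$ faithful pairs. Counting every pair from different groups as faithful, we find

$$\varphi_K(\boldsymbol\alpha)\le\frac n{n-1}\Big(1-2p^2-\frac{w^2}3\Big)=\frac n{n-1}\Big(\frac12+w-\frac56w^2\Big).$$

For large $d$, integer group sizes can be chosen with $w$ arbitrarily close to $u$ from above. The bound is then at most $F(B)+\varepsilon$.

In both cases, $n$ does not depend on $K$. ∎

Theorem 4.1 shows that minimizing the total variance and guaranteeing informative error bars are competing aims. Doubling the total variance buys one half of the pairs, and a further $T_*/12$ buys the remaining sixth. By (2), a uniformly random reference has expected total variance exactly $2T_*$, and by the proof of Lemma 3.2 it has expected faithful fraction above $2/3$. The last $T_*/12$ is thus the cost of meeting both goals with a single constraint.

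The unfaithful pairs can hide real findings. The following corollary, proved in Appendix C, states this in terms of the intervals that are plotted.

**Corollary 4.4.** Let $B\ge1$, $0<\varepsilon<1$ and $z>0$. There are chain frequencies and scores $\boldsymbol\beta^*=\mathbf h/\sqrt V$ such that, for all large $V$, both of the following hold with probability at least $1-\varepsilon$.

1. The Wald statistic of every pair has the correct sign and exceeds $z$ in absolute value.
2. Under every constraint with $T(\boldsymbol\alpha)\le BT_*$, the 2-standard-error intervals overlap for a fraction at least $1-F(B)-\varepsilon$ of the pairs.

Here $T$ and $T_*$ are evaluated at the limiting scores $\mathbf 0$. For $B\ge25/12$, the second statement holds for all constraints.

Taking $B=1$, we see that the data can establish the complete ranking while almost all pairs of intervals under the sum constraint overlap.

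## 5. Reporting the scores under several constraints

One can go beyond two thirds by showing the same fit under several constraints. We say that a pair is $K$-faithful under $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_m$ if it is $K$-faithful under at least one of them. A reader can find that constraint by taking the smallest value of $v_i+v_j$. Define

$$G(m)=1-\max_{N\in\{1,2,\dots\}}\frac{3N-2m}{3N^2}.$$

Then $G(1)=2/3$, $G(2)=22/27$ and $G(3)=7/8$. In general $G(m)\ge1-3/(8m)$, with equality when 3 divides $m$.

**Theorem 5.1.** Let $m\ge1$ and $0<\varepsilon<1$.

(a) There is a $K=O(\varepsilon^{-1/2})$, depending only on $\varepsilon$, such that in every design some $m$ reference constraints make a fraction at least $G(m)-\varepsilon$ of the pairs $K$-faithful.

(b) For every $K\ge2$, there is a chain design in which no $m$ constraints make a fraction greater than $G(m)+\varepsilon$ of the pairs $K$-faithful.

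*Proof.* (a) Take $U$ from Theorem 4.3, and put $K=\max(3,2C_0\varepsilon^{-1/2})$. Represent $U$ by a binary tree of clusters, with singletons as leaves, so that $U_{ij}$ is the $U$-diameter of the smallest cluster containing $i$ and $j$. Call the pair *covered* if that cluster contains a reference $k$. In that case $R_{ik}+R_{jk}\le2U_{ij}$. So, apart from a fraction $\varepsilon$ of all pairs, covered pairs are $K$-faithful.

The weight of a cluster is its fraction of the objects. Start from the partition with a single part, and repeatedly split a heaviest part into its two children. Call a split cluster *terminal* if both of its children are still parts. Terminal clusters are disjoint, every split cluster contains one, and each split raises their number by at most one. Stop when all parts are singletons, or just before the number of terminal clusters would exceed $m$. Place a reference in each terminal cluster by Lemma 3.2, repeating references if there are fewer than $m$. Every pair from two different parts is then covered.

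If all parts are singletons, we are done. Otherwise there are exactly $m$ terminal clusters. Let $t$ be the largest weight of a part. Each terminal cluster was heaviest when it was split and is the union of two parts, so its weight $a_j$ lies in $[t,2t]$. The parts outside terminal clusters have weights $b_l\le t$. The fraction of unfaithful pairs is therefore at most

$$\varepsilon+\frac13\sum_{j=1}^ma_j^2+\sum_lb_l^2 .\tag{5}$$

This expression is convex on the polytope of all $(t,\mathbf a,\mathbf b)$ satisfying

$$t\le a_j\le2t,\qquad 0\le b_l\le t,\qquad \sum_j a_j+\sum_l b_l=1 .$$

At a vertex, every $a_j$ is $t$ or $2t$ and every $b_l$ is $0$ or $t$, since otherwise we could perturb that coordinate in both directions and renormalize. Hence $t=1/N$ for an integer $N$. At a vertex we also have $a_j^2/3=ta_j-2t^2/3$ and $b_l^2=tb_l$. So (5) is at most

$$\varepsilon+\frac1N-\frac{2m}{3N^2}\le\varepsilon+1-G(m).$$

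(b) Let $N$ attain the maximum in $G(m)$. At the positions $1,\dots,N$, place Cantor chains of $2^d$ objects, each with diameter less than $1/(8K)$. If a pair inside one of these groups is $K$-faithful under $\boldsymbol\alpha$, its members have $v_i(\boldsymbol\alpha)<1/8$. Objects from different groups have $R_{ij}>1/2$, so by (3) this can happen in at most one group for each $\boldsymbol\alpha$.

By Lemma 3.3, $m$ constraints then make at most $m4^d/3$ within-group pairs faithful. The fraction of unfaithful pairs is at least

$$\frac{N\binom{2^d}2-m4^d/3}{\binom{N2^d}2},$$

which tends to $(3N-2m)/(3N^2)$ as $d\to\infty$. ∎

For instance, $G(7)<0.95<G(8)$. Eight plots are thus necessary and sufficient to guarantee, with a constant $K$, that 95% of the pairs are faithful in every design.

## 6. Example: a round robin with a ladder

Consider a round robin among $a$ objects, with a ladder of $\ell$ further objects attached to one of them, $o$. The first ladder object is compared with $o$, the second with the first, and so on. All compared pairs have the same frequency, and all scores are zero. Put $n=a+\ell$, and scale each edge to have unit resistance. Two round-robin objects then have $R_{ij}=2/a$.

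Under the sum constraint, $v_i$ is the energy of the electrical flow in which a unit current enters at $i$ and a current $1/n$ leaves at every object. If $i$ is in the round robin, the ladder edges carry currents $1/n,2/n,\dots,\ell/n$. For any two round-robin objects it follows that

$$v_i\ge E:=\frac{\ell(\ell+1)(2\ell+1)}{6n^2},\qquad \frac{v_i+v_j}{R_{ij}}\ge aE .$$

Under the reference constraint $\mathbf e_o$, in contrast, every pair with a member in the round robin is 2-faithful. The same flow gives $v_o(\mathbf 1/n)=E+(a-1)/n^2$. Hence, by (2),

$$T(\mathbf e_o)=\frac{2(a-1)}a+\frac{\ell(\ell+1)}2,\qquad T(\mathbf e_o)-T_*=nE+\frac{a-1}n .$$

For $a=900$ and $\ell=100$, the sum constraint overstates the variance of about 81% of all differences by a factor above 300. The reference constraint makes 99% of the pairs 2-faithful, with $T(\mathbf e_o)/T_*\approx1.072$. More generally, let $\ell=\lfloor n^\theta\rfloor$ with $1/3<\theta<1$. Then the sum constraint inflates almost every pair by a factor of order at least $n^{3\theta-1}$, while $T(\mathbf e_o)/T_*\to1$ and $\varphi_2(\mathbf e_o)\to1$.

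This example uses equal comparison frequencies. Our impossibility results also persist in that setting, as we show in Appendix D.

**Proposition 6.1.** For every $K\geq2$ and $\varepsilon>0$, the bounds $F(B)+\varepsilon$ of Theorem 4.1(b) and $G(m)+\varepsilon$ of Theorem 5.1(b) also hold in suitable designs where all scores are zero and all compared pairs have the same frequency. So does the bound $2/3+\varepsilon$ on the faithful fraction for arbitrary $q_i\ge0$. The number of objects may now depend on $K$.

## 7. Discussion

We have found the limits of what an identifying constraint can guarantee about the error bars of a Bradley-Terry fit. Wu et al. (2022) showed that the sum constraint is optimal for the total variance. In the worst case, that optimum leaves almost no pair faithfully displayed. A well-chosen reference guarantees two thirds of the pairs, and neither other constraints nor nonnegative quasi-variances can guarantee more. The curve $F$ describes everything in between. Only the sum constraint and the $n$ reference constraints are needed to attain it, and all of these can be evaluated from one estimated covariance matrix.

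These are worst-case statements about asymptotic variances. In a balanced round robin, the sum constraint makes every pair 2-faithful. We have also not determined the best fraction under a budget for a given small $K$, or the best dependence of $K$ on $\varepsilon$ in Theorems 4.1 and 5.1. For applied work, our results suggest computing the ratios $(v_i+v_j)/R_{ij}$ before choosing a constraint, and reporting standard errors of differences when many of these ratios are large.

## Appendix A. Proof of Lemma 3.3

Let $r_l$ be the smallest resistance at level $l$, and call object $i$ *$l$-small* if $q_i<r_l/(2K)$. A faithful pair at level $l$ has $q_i+q_j\ge r_l/K$, so its members are not both $l$-small. A faithful pair at a later level has $q_i+q_j\le KR_{ij}<r_l/(2K)$, so both of its members are $l$-small.

Let $f(S)$ be the number of faithful pairs in a set $S$. We claim that if $A$ consists of all objects with a given prefix and $\emptyset\ne S\subseteq A$, then

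$$3f(S)+1\le|A|\,|S| .$$

The lemma is the case where $S=A$ is the set of all $2^d$ objects.

The claim is clear for $|A|=1$. Suppose that $|A|=2h$ and that the prefix has length $l-1$. Split $S$ by its $l$th digit into sets of sizes $s_1,s_2\le h$. Let $S_1'$ and $S_2'$ be their $l$-small members, and let $a$ and $b$ be the sizes of $S_1'$ and $S_2'$. By the first paragraph,

$$f(S)\le s_1s_2-ab+f(S_1')+f(S_2').$$

If $a=b=0$, then $3f(S)\le\frac32h(s_1+s_2)<2h(s_1+s_2)$, and the claim follows by integrality. Otherwise, induction gives

$$3f(S)+1\le3s_1s_2-3ab+h(a+b).$$

The right side is affine in each of $a\in[0,s_1]$ and $b\in[0,s_2]$, so it is largest at a corner. The four corner values are

$$3s_1s_2,\qquad 3s_1s_2+hs_1,\qquad 3s_1s_2+hs_2,\qquad h(s_1+s_2).$$

Each is at most $2h(s_1+s_2)$, because $s_1s_2\le h\min(s_1,s_2)$. ∎

## Appendix B. Proof of Lemma 4.2

Order the points so that $p_1\ge p_2\ge\cdots$, and put $Q=\sum_lp_l^2-\frac23p_*^2$. Any finite sequence $a_1\ge a_2\ge\cdots\ge0$ satisfies $(\sum_l a_l)^2\ge\sum_l(2l-1)a_l^2$, and hence

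$$\sum_la_l^2-\tfrac23a_1^2\le\tfrac13\Big(\sum_la_l\Big)^2.\tag{6}$$

If point 1 is affordable, then (6) gives $Q\le1/3\le1-F(B)$. Suppose that it is not. Since $\bar\tau\ge2p_1\tau_1$, we have $\tau_1>B\bar\tau/2\ge Bp_1\tau_1$, so $p_1<1/B$.

**The case $B\le2$.** If $p_1\le1/2$, then $Q\le1/2\le1-F(B)$. Otherwise,

$$Q\le p_1^2+(1-p_1)^2\le B^{-2}+(1-B^{-1})^2=1-F(B).$$

**The case $2<B\le25/12$.** Now $p_1<1/2$, and the goal is

$$Q\le\tfrac12-u+\tfrac56u^2,\tag{7}$$

whose right side is at least $1/3$. Scale $D$ so that $\bar\tau=2$. Some point has $\tau_l\le2$ and is therefore affordable. Let $k+1$ be the first affordable index, and put $\rho=\sum_{l>k}p_l$. By (6),

$$Q\le\sum_{l\le k}p_l^2+\rho^2/3 .\tag{8}$$

If $k=1$, this is $p_1^2+(1-p_1)^2/3\le1/3$. So let $k\ge2$, and put $s=1-p_1-p_2\ge\rho$.

Suppose that $s\ge1/3$. If $p_1\le1/3$, then $Q\le1/3$. If $p_1>1/3$, then $p_2\le\frac23-p_1$ gives

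$$Q\le p_1^2+p_2(1-p_1)\le\tfrac13+\tfrac13(2p_1-1)(3p_1-1)\le\tfrac13 .$$

We may therefore assume that $s<1/3$.

Put $u_l=1-2p_l>0$ for $l=1,2$, and let $\pi=u_1u_2$. Then $s=(u_1+u_2)/2$, so $\pi\le s^2$. For $l\in\{1,2\}$ and $r>k$, the triangle inequality gives

$$B-\tau_r<\tau_l-\tau_r=\sum_jp_j(D_{lj}-D_{rj})\le(1-p_l)D_{lr}-p_lD_{lr}=u_lD_{lr}.$$

Consequently,

$$\tau_r\ge p_1D_{1r}+p_2D_{2r}\ge\Big(\frac{p_1}{u_1}+\frac{p_2}{u_2}\Big)(B-\tau_r)=\Big(\frac s\pi-1\Big)(B-\tau_r),$$

which rearranges to $B-\tau_r\le B\pi/s$. For $r\le k$ we have $B-\tau_r<0$. Averaging over $r$ with weights $p_r$ gives $B-2\le\rho B\pi/s$, that is, $u^2\le\rho\pi/s$. Since $\rho\le s$ and $\pi\le s^2$, it follows that

$$u^2\le\pi,\qquad u^2\le\rho s,\qquad u\le s .\tag{9}$$

We have $p_1^2+p_2^2=\frac12-s+s^2-\frac\pi2$ and $\sum_{3\le l\le k}p_l^2\le(s-\rho)^2$. So (8) and (9) yield

$$Q\le\tfrac12-s+s^2-\tfrac12u^2+\Big[(s-\rho)^2+\tfrac13\rho^2\Big].$$

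If $\rho\ge s/2$, the bracket is at most $s^2/3$, since it is convex in $\rho$ and takes this value at $\rho=s/2$ and at $\rho=s$. The resulting bound $\frac12-s+\frac43s^2-\frac12u^2$ is decreasing in $s\in[u,1/3]$. At $s=u$ it equals the right side of (7).

If $\rho<s/2$, the bracket is at most $s^2-\rho s\le s^2-u^2$. The resulting bound $\frac12-s+2s^2-\frac32u^2$ is convex in $s$, so it suffices to check the endpoints. At $s=u$ it equals $\frac12-u+\frac12u^2$, which satisfies (7). At $s=1/3$, inequality (7) reduces to $\frac73u^2-u+\frac19\ge0$. This holds because the discriminant is $1-28/27<0$. ∎

## Appendix C. Proof of Corollary 4.4

Take $n$ from Theorem 4.1(b). Choose $M>2\sqrt2\,z$, with $M\geq1$, so large that $n-1$ independent $\mathcal N(M,1)$ variables all lie in $[M/2,2M]$ with probability above $1-\varepsilon/2$. Take the chain design of Theorem 4.1(b) for $K=2nM^2$, with its objects in chain order. Let $R$ and $v_i$ denote the unscaled variances at scores $\mathbf 0$. Compare each pair of neighbors $VP_{i,i+1}+O(1)$ times, and set $h_{i+1}-h_i=M\sqrt{R_{i,i+1}}$.

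On a chain, the MLEs of consecutive differences are independent empirical log odds. Hence the variables

$$\sqrt{V/R_{i,i+1}}\,(\hat\beta_{i+1}-\hat\beta_i)$$

converge jointly in distribution to independent $\mathcal N(M,1)$ variables. The estimated information per comparison converges in probability to its value at $\mathbf 0$. So for large $V$, with probability at least $1-\varepsilon$, these variables all lie in $[M/2,2M]$, and the estimated variance of every contrast is within a factor 2 of its asymptotic value.

Since resistances add along the chain, on this event every $i<j$ satisfies

$$\tfrac12M\sqrt{R_{ij}}\le\sqrt V(\hat\beta_j-\hat\beta_i)\le2M\sqrt{nR_{ij}} .$$

The left inequality gives the first statement. If the intervals of $i$ and $j$ are disjoint under $\boldsymbol\alpha$, the right inequality gives

$$\sqrt2\big(\sqrt{v_i}+\sqrt{v_j}\big)\le2M\sqrt{nR_{ij}},$$

so the pair is $K$-faithful. The second statement now follows from Theorem 4.1(b), whose proof does not use the budget when $B\ge25/12$. ∎

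## Appendix D. Proof of Proposition 6.1

Start with the relevant chain design for $\varepsilon/2$. We may take its number $n_0$ of objects to exceed $4/\varepsilon$, and its positions to be rational. Rescale the positions to integers. Replace each object by a complete graph on $M$ vertices, one of which is marked. Join consecutive marked vertices by a path whose number of edges equals the gap between their positions. Give all edges the same frequency.

With unit edge resistances, the resistance between members of the $i$th and $j$th complete graphs, for $i\ne j$, is within $4/M$ of $|y_i-y_j|$. The number of path vertices and all resistances stay bounded as $M\to\infty$. By (2), the quantity $T_*/n$ converges to its value in the chain. So does $T(\mathbf e_k)/n$, uniformly over the members $k$ of each complete graph.

Our proofs for chains use only finitely many strict inequalities: $K$-separation, inequality (4), and the bounds on resistances within and between groups. For large $M$, these hold for every selection of one vertex from each complete graph, with $T$ and $T_*$ computed in the enlarged design. Therefore, for any admissible constraints or numbers $q_i$ in the enlarged design, the faithful fraction within each selection obeys the bound for the chain.

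Averaging over selections gives the same bound for all pairs from different complete graphs. The remaining pairs form a fraction $1/n_0+o(1)$, which is below $\varepsilon/2$ for large $M$. ∎
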